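# No Finiteness Principle for Lipschitz Extensions of Monotone Mappings and Pseudocontractions in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in Hilbert spaces of dimension at least four, the least Lipschitz constant of a monotone extension cannot be estimated, within any constant factor, from subsets of bounded size. For arbitrarily large $N$ we construct a mapping on $N$ points of $\mathbb R^4$ whose restriction to any $k$ points has a monotone extension with Lipschitz constant $O(\log k)$, while the whole mapping requires a constant of order $\log N$. Conversely, for $N$ points in $\mathbb R^n$, subsets of $n+2$ points determine the constant within a factor $O_n(N^{n+1})$. We also obtain compact counterexamples with no Lipschitz monotone extension at all, and corresponding examples for pseudocontractions.

## 1. Introduction

In what follows $H$ is a real Hilbert space, $|X|$ is the cardinality of a set $X$, and $\operatorname{co}X$ is its convex hull. For $X\subset H$, a mapping $A:X\to H$ is *monotone* if

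$$\langle x-y,Ax-Ay\rangle\ge0,\quad\forall x,y\in X,\tag{1.1}$$

and $T:X\to H$ is a *pseudocontraction* if $I-T$ is monotone. For $Y\subset X$, let $\Lambda(A,Y)\in[0,\infty]$ be the infimum of the Lipschitz constants of the monotone mappings $B:H\to H$ that agree with $A$ on $Y$. Put

$$\Lambda_k(A,X)=\sup\{\Lambda(A,Y):Y\subset X,\ |Y|\le k\}.\tag{1.2}$$

In 2011, Wang and Zhou [1] gave a strongly convergent scheme for finite families of equilibrium, variational inequality and fixed point problems on a closed convex set $C$. Their last corollaries treat nonself pseudocontractions $T:C\to H$ by identifying the fixed point set $F(T)$ with the solution set $\mathrm{VI}(C,I-T)$ of a variational inequality. That identification uses $Tu$ as a test point, so it needs $Tu\in C$. The difficulty disappears if $T$ extends to a continuous pseudocontraction $\widetilde T$ of $H$, because then

$$F(T)=F(P_C)\cap\mathrm{VI}(H,I-\widetilde T),\tag{1.3}$$

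where $P_C$ is the metric projection. For explicit schemes one wants a Lipschitz extension, whose constant determines the step size. This leads to the problem of estimating $\Lambda$.

Each of the two requirements is well understood separately. A Lipschitz mapping extends with the same constant by Kirszbraun's theorem [2], and a monotone mapping has a maximal monotone extension, which is in general multivalued [3]. Explicit constructions are given in [4, 5].

In 2020, Ryu et al. [6, Proposition 3] showed that the two requirements can conflict. The monotone nonexpansive mapping

$$A(0,0)=A(1,0)=(0,0),\qquad A(\tfrac12,0)=(0,\tfrac12)\tag{1.4}$$

has no Lipschitz monotone extension, since the zero set of such an extension is convex. As they explain, this is why their performance estimation method has no tightness guarantee for schemes such as the extragradient method. Stronger necessary conditions were later derived in [7]. Replacing the segment in (1.4) by a simplex defeats tests on $k$ points, but only by letting the dimension grow with $k$.

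In a fixed dimension, the usual substitute for a two-point theorem is a *finiteness principle*. Here it would assert that there are numbers $k(n)$ and $\gamma(n)$ such that

$$\Lambda(A,X)\le\gamma(n)\,\Lambda_{k(n)}(A,X)\quad\text{for all }X\subset\mathbb R^n,\ A:X\to\mathbb R^n.\tag{1.5}$$

Principles of this form were developed by Brudnyi and Shvartsman [8]. They hold for smooth functions [9], for smooth selections [10] and for Lipschitz selections [11]. For convex functions with Lipschitz gradient, two points suffice when values and gradients are prescribed [12, 13]; see [14] for results when only values are prescribed.

In this paper we prove that (1.5) is false for every $n\ge4$, whatever $k(n)$ and $\gamma(n)$ are. More precisely, for arbitrarily large $N$ we construct a monotone mapping on a set $X$ of $N$ points in $\mathbb R^4$ with

$$\frac{\Lambda(A,X)}{\Lambda_k(A,X)}\ge c\,\frac{\log N}{\log k},\quad\forall k\ge2,\tag{1.6}$$

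where $c>0$ is absolute. Thus even tests on $N^{o(1)}$ points are insufficient. We also prove that, in $\mathbb R^n$ and for $k\ge n+2$, the ratio is at most polynomial in $N$. Consequently no single finite example such as (1.4) could disprove (1.5).

The main tool is a new extension lemma, Lemma 2.4. We do not decide (1.5) for $n=2,3$, and we do not determine the exact worst-case growth of the ratio in $N$.

## 2. Preliminaries

Let $A$ be monotone on $\{x_1,\dots,x_k\}\subset H$. For $c\in\mathbb R^k$ we write

$$x(c)=\sum_ic_ix_i,\qquad a(c)=\sum_ic_iAx_i,\qquad m_{ij}=\langle x_i-x_j,Ax_i-Ax_j\rangle\ge0.\tag{2.1}$$

We call $c$ *balanced* if $\sum_ic_i=0$. Expanding $m_{ij}$ gives

$$\sum_{i,j}m_{ij}c_ic_j=-2\langle x(c),a(c)\rangle\quad\text{for balanced }c.\tag{2.2}$$

The simplex of probability vectors in $\mathbb R^k$ is denoted by $\Sigma$, and its vertices by $\delta_1,\dots,\delta_k$.

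We need two known results.

**Lemma 2.1** (see [15]). *If $\Phi:\Sigma\to\mathbb R^k$ is continuous, then there is $\mu\in\Sigma$ such that $\Phi(\mu)\cdot(\nu-\mu)\ge0$ for all $\nu\in\Sigma$.*

A nonzero vector of a subspace $V\subset\mathbb R^q$ is *elementary* if its support is minimal among the supports of nonzero vectors of $V$.

**Lemma 2.2** (see [16]). *An elementary vector has at most $\operatorname{codim}V+1$ nonzero coordinates and is determined by its support up to a scalar. Every $v\in V$ is a sum of at most $\dim V$ elementary vectors $v^l$ with distinct supports such that $|v_i|=\sum_l|v^l_i|$ for every $i$.*

The next estimate is standard, and we include its short proof.

**Lemma 2.3.** *If $B:H\to H$ is a monotone $1$-Lipschitz extension of $A$, then*

$$\|a(\mu)-Bx(\mu)\|^2\le4\sum_{i<j}m_{ij}\mu_i\mu_j,\quad\forall\mu\in\Sigma.\tag{2.3}$$

*Proof.* Put $e=a(\mu)-Bx(\mu)$ and $y=x(\mu)+e/2$. By monotonicity,

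$$0\le\sum_i\mu_i\langle y-x_i,By-Ax_i\rangle=\langle y-x(\mu),By-a(\mu)\rangle+\sum_{i<j}m_{ij}\mu_i\mu_j.$$

The first term on the right is at most $\|e\|^2/4-\|e\|^2/2$. ∎

We now prove the extension lemma. Like the classical proofs of Kirszbraun's theorem and the constructions in [4, 5], it works with convex combinations of the data. The additional ingredient is the sum of minima in (2.7).

**Lemma 2.4.** *Let $\mathcal F$ be a finite family of pairs $(f,g)$ of nonnegative vectors in $\mathbb R^k$ such that*

$$\sum_{(f,g)\in\mathcal F}(f_ig_j+f_jg_i)\le m_{ij},\quad\forall i,j.\tag{2.4}$$

*Define*

$$D(c)=\sum_{(f,g)\in\mathcal F}\min\{|f\cdot c|,|g\cdot c|\}^2.\tag{2.5}$$

*Suppose that $L>0$ and*

$$\|a(c)\|\le L\|x(c)\|+\sqrt{L\,D(c)}\quad\text{for all balanced }c.\tag{2.6}$$

*Then $A$ has a monotone $7L$-Lipschitz extension to $H$.*

*Proof.* Let $m'_{ij}$ be the right side of (2.4) minus the left side. The matrix $m'$ has nonnegative entries. Since $m_{ii}=0$, we have $m'_{ii}=0$ and $f_ig_i=0$ for all $(f,g)\in\mathcal F$. Define

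$$\Gamma(\mu)=\tfrac12m'\mu+\sum_{(f,g)\in\mathcal F}\min\{f\cdot\mu,g\cdot\mu\}\,(f+g),\quad\mu\in\Sigma.\tag{2.7}$$

Let $\mu,\mu'\in\Sigma$ and $c=\mu-\mu'$. For a pair $(f,g)$, put $p=f\cdot c$ and $q=g\cdot c$. The increment of $\min\{f\cdot\mu,g\cdot\mu\}$ lies between $p$ and $q$, so it equals $tp+(1-t)q$ for some $t\in[0,1]$. Moreover,

$$(tp+(1-t)q)(p+q)=pq+tp^2+(1-t)q^2\ge pq+\min\{|p|,|q|\}^2.$$

Summing over $\mathcal F$ and using (2.2), we obtain

$$(\Gamma(\mu)-\Gamma(\mu'))\cdot c\ge-\langle x(c),a(c)\rangle+D(c).\tag{2.8}$$

For $y\in H$, Lemma 2.1 provides $\mu\in\Sigma$ such that, with $r=y-x(\mu)$,

$$\Gamma(\mu)\cdot(\nu-\mu)\ge\langle r,\,a(\nu-\mu)+Lx(\nu-\mu)\rangle,\quad\forall\nu\in\Sigma.\tag{2.9}$$

Set $b=a(\mu)+Lr$. Let $(y',\mu',r',b')$ be any other quadruple obtained in this way, and let $c=\mu-\mu'$. Adding the two inequalities (2.9) gives

$$(\Gamma(\mu)-\Gamma(\mu'))\cdot c\le\langle r-r',a(c)+Lx(c)\rangle.$$

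Together with (2.8), this yields

$$\begin{aligned}\langle y-y',b-b'\rangle&=\langle x(c),a(c)\rangle+\langle r-r',a(c)+Lx(c)\rangle+L\|r-r'\|^2\\&\ge D(c)+L\|r-r'\|^2.\end{aligned}\tag{2.10}$$

By (2.6), the Cauchy–Schwarz inequality and (2.10),

$$\begin{aligned}\|b-b'\|&\le L\|y-y'\|+2L\|r-r'\|+\sqrt{LD(c)}\\&\le L\|y-y'\|+\sqrt{5L\|y-y'\|\,\|b-b'\|}\\&\le\tfrac72L\|y-y'\|+\tfrac12\|b-b'\|.\end{aligned}$$

Hence $b$ depends only on $y$, and $By=b$ defines a $7L$-Lipschitz mapping. It is monotone by (2.10).

Finally, $\Gamma(\delta_i)=\frac12m'\delta_i$ is nonnegative and its $i$th entry is zero. So $\mu=\delta_i$ solves (2.9) for $y=x_i$, and $Bx_i=Ax_i$. ∎

## 3. Main Results

**Theorem 3.1.** *Let $\dim H\ge4$ and let $d$ be a positive integer. There are a set $X\subset H$ of $2^{d+1}$ points and a monotone mapping $A:X\to H$ with the following properties.*

(a) *For every nonempty $Y\subset X$, the restriction $A|_Y$ has a monotone extension to $H$ with Lipschitz constant at most $112\log_2|Y|$.*

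(b) *Every monotone extension of $A$ to $U=\{x\in H:\operatorname{dist}(x,\operatorname{co}X)\le\operatorname{diam}X\}$ has Lipschitz constant at least $d/128$.*

*Proof.* Identify a four-dimensional subspace of $H$ with $\mathbb R^4$, with orthonormal basis $e_1,\dots,e_4$.

**Step 1. Construction.** Put

$$N=2^{d+1},\qquad\eta=1/d,\qquad\theta=24d^2N,\qquad R=d\,\theta^2N^2.\tag{3.1}$$

A further constant $S\ge1$, depending only on $d$, will be chosen in Step 5.

The points are indexed by $z=(s,\xi)$, where $s\in\{0,1\}$ is the *side* and $\xi\in\{0,1\}^d$ is the *label*. We give level $j\in\{1,\dots,d\}$ the *length* $r_{0,j}=R^{-j}$ on side $0$ and $r_{1,j}=R^j$ on side $1$. Define

$$w(z)=\sum_{j=1}^d\xi_jr_{s,j}\,(1,j)\in\mathbb R^2,\qquad W(z)=\sum_{j=1}^d\xi_jr_{s,j},\tag{3.2}$$

so that $W(z)$ is the first coordinate of $w(z)$. The points of $X$ and the values of $A$ are

$$\begin{aligned}x_z&=\big(Ss,\ (-1)^sS\,w(z),\ \eta W(z)\big)\in\mathbb R\times\mathbb R^2\times\mathbb R,\\Ax_z&=\Big(\frac{s+2(-1)^s\eta W(z)^2}{S},\ \frac{(-1)^s\eta W(z)}{S},\ 0,\ W(z)\Big).\end{aligned}\tag{3.3}$$

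Write $W=W(z)$ and $W'=W(z')$. If $z,z'$ are on opposite sides, then

$$m_{zz'}=1-2\eta(W^2+W'^2)+\eta(W+W')^2+\eta(W-W')^2=1.\tag{3.4}$$

Suppose that $z\ne z'$ are on the same side, and let $r$ be the largest length of a level at which their labels differ. Then $|W-W'|\ge r/2$, so

$$m_{zz'}=2\eta(W-W')^2\ge\eta r^2/2.\tag{3.5}$$

In particular, the $N$ points are distinct and $A$ is monotone.

**Step 2. Proof of (b).** Let $B:U\to H$ be a monotone $K$-Lipschitz extension. Then $K>0$. We may assume $K\eta\le1/2$, since otherwise $K>d/2$. For a label $\xi$ and $t\in[0,1]$, put

$$h_\xi(t)=(1-t)x_{(0,\xi)}+tx_{(1,\xi)},\qquad b_\xi(t)=(1-t)Ax_{(0,\xi)}+tAx_{(1,\xi)}.$$

Consider the scalar equation

$$\big\langle B\big(h_\xi(t)+K^{-1}v\,e_4\big),e_4\big\rangle+v=\langle b_\xi(t),e_4\rangle,\qquad|v|\le K\operatorname{diam}X.\tag{3.6}$$

Its first term is continuous and nondecreasing in $v$, and $\|Bh_\xi(t)-b_\xi(t)\|\le K\operatorname{diam}X$. Hence (3.6) has a unique solution $v_\xi(t)$, and $v_\xi(0)=v_\xi(1)=0$.

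Let $t_j=1/(1+R^{2j})$ for $1\le j\le d$, and let $t_0=1$ and $t_{d+1}=0$. Fix $\xi$ and omit it from the notation. Put

$$y(t)=h(t)+K^{-1}v(t)e_4,\qquad q(t)=By(t)-b(t).$$

Then $q(0)=q(1)=0$ and $\langle q(t),e_4\rangle=-v(t)$. Let $\Delta$ denote the increment over $[t_{j+1},t_j]$, and let $h',b'$ be the constant derivatives of $h,b$. Monotonicity gives

$$0\le\frac{\langle\Delta y,\Delta(By)\rangle}{\Delta t}=\langle h',b'\rangle\Delta t+\langle h',\Delta q\rangle+\frac{\langle e_4,b'\rangle}{K}\Delta v-\frac{(\Delta v)^2}{K\Delta t}.$$

When we sum over $j=0,\dots,d$, the two middle terms telescope to zero. Since $\langle h',b'\rangle=1$ by (3.4), we obtain

$$\sum_{j=1}^d\lambda_j^2\le K,\qquad\text{where }\lambda_j=\frac{|v(t_j)-v(t_{j+1})|}{\sqrt{t_j-t_{j+1}}}.$$

As $t_i\le R^{-2i}$, we have $R^j|v(t_j)|\le\sum_{i=j}^dR^{j-i}\lambda_i$. Young's convolution inequality now gives, for every $\xi$,

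$$\sum_{j=1}^dR^{2j}v_\xi(t_j)^2\le(1-1/R)^{-2}K\le2K.\tag{3.7}$$

Next, let $\xi'$ be obtained from $\xi$ by changing the $j$th coordinate from $0$ to $1$. Since $(1-t_j)R^{-j}=t_jR^j$, formula (3.3) shows that

$$h_{\xi'}(t_j)-h_\xi(t_j)=\eta\rho_je_4,\qquad\langle b_{\xi'}(t_j)-b_\xi(t_j),e_4\rangle=\rho_j,$$

where $\rho_j=2t_jR^j\ge R^{-j}$. Subtracting the two equations (3.6), we find

$$\rho_j\le K\eta\rho_j+2|v_{\xi'}(t_j)-v_\xi(t_j)|.$$

Thus $|v_{\xi'}(t_j)-v_\xi(t_j)|\ge R^{-j}/4$. It follows that, for each $j$, the mean of $R^{2j}v_\xi(t_j)^2$ over all labels is at least $1/64$. Averaging (3.7) gives $d/64\le2K$, which proves (b).

**Step 3. Two binary trees.** Assertion (a) is trivial for $|Y|=1$. Let $|Y|\ge2$ and $\ell=\log_2|Y|\ge1$. We identify points with their indices and let $Y_s$ be the part of $Y$ on side $s$.

If $|Y_s|\ge2$, split $Y_s$ into two parts according to $\xi_j$, where $j$ is the level of greatest length at which the labels are not all equal. Repeat this in each part until only singletons remain. We call the sets that get split *nodes*. There are fewer than $N$ nodes in all.

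A node $\alpha$ has a splitting level $j_\alpha$, whose length we denote by $r_\alpha$. It consists of all points of $Y_s$ with certain prescribed coordinates at the levels of length greater than $r_\alpha$.

We use the heavy–light decomposition of Sleator and Tarjan [17]. Choose one of the two parts of $\alpha$ that has at most $|\alpha|/2$ points, denote it by $\alpha^\circ$, and call the other part heavy. Each point lies in at most $\ell$ of the sets $\alpha^\circ$.

For a node or singleton $\beta$, let $z[\beta]$ be the point reached from $\beta$ by always passing to the heavy part. Let $\varphi$ be any vector-valued function on a nonempty $Y_s$. Telescoping along the path from $Y_s$ to $z$ gives

$$\varphi(z)=\varphi(z[Y_s])+\sum_{\alpha:\,z\in\alpha^\circ}\big(\varphi(z[\alpha^\circ])-\varphi(z[\alpha])\big).$$

For $c\in\mathbb R^Y$ and $F\subset Y$, write $c(F)=\sum_{z\in F}c_z$. Then

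$$\sum_{z\in Y_s}c_z\varphi(z)=c(Y_s)\varphi(z[Y_s])+\sum_{\alpha\subset Y_s}c(\alpha^\circ)\big(\varphi(z[\alpha^\circ])-\varphi(z[\alpha])\big).\tag{3.8}$$

For the function $w$, definition (3.2) gives

$$w(z[\alpha^\circ])-w(z[\alpha])=\sigma_\alpha r_\alpha\big((1,j_\alpha)+\zeta_\alpha\big),\qquad\sigma_\alpha=\pm1,\quad\|\zeta_\alpha\|\le4d/R.\tag{3.9}$$

**Step 4. The family $\mathcal F$.** We use pairs of two types.

(I) Take each unordered pair of distinct nodes on the same side $s$, named $\alpha,\beta$ so that $r_\beta\le r_\alpha$. The set $\beta$ is either contained in $\alpha^\circ$ or disjoint from it. Put $F=Y_s\setminus\alpha^\circ$ in the first case and $F=\alpha^\circ$ in the second. Include the pair

$$f=\theta r_\alpha\mathbf 1_F,\qquad g=\theta r_\beta\mathbf 1_{\beta^\circ}.$$

(II) For all nodes $\alpha\subset Y_0$ and $\beta\subset Y_1$ with $j_\alpha=j_\beta$, include the pair

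$$f=\ell^{-1/2}r_\alpha\mathbf 1_{\alpha^\circ},\qquad g=\ell^{-1/2}r_\beta\mathbf 1_{\beta^\circ}.$$

We verify (2.4). In every pair, $f$ and $g$ have disjoint supports.

Pairs of type (I) contribute only to points on the same side. Let $z\in F$ and $z'\in\beta^\circ$, and let $r$ be as in (3.5). Exactly one of $z,z'$ lies in $\alpha^\circ$, so $r\ge r_\alpha$. Exactly one lies in $\beta$, so $r\ge Rr_\beta$. By (3.1) and (3.5),

$$f_zg_{z'}=\theta^2r_\alpha r_\beta\le\theta^2r^2/R\le2m_{zz'}/N^2.$$

There are fewer than $N^2/2$ pairs of this type, so their total contribution is at most $m_{zz'}$.

Pairs of type (II) contribute only to points on opposite sides. Each nonzero contribution equals $1/\ell$, because $r_\alpha r_\beta=1$. Given $z\in Y_0$ and $z'\in Y_1$, there are at most $\ell$ nodes $\alpha$ with $z\in\alpha^\circ$. For each of them, at most one node of the same level contains $z'$. The total is therefore at most $1=m_{zz'}$. This proves (2.4).

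**Step 5. Proof of (a).** Let $c\in\mathbb R^Y$ be balanced. Put

$$w_s=\sum_{z\in Y_s}c_zw(z),\qquad p=\|(c(Y_1),\,w_0-w_1)\|,\qquad\delta=\sqrt{D(c)},\qquad\gamma_\alpha=\sigma_\alpha r_\alpha c(\alpha^\circ).$$

By (3.3),

$$\|x(c)\|\ge Sp,\qquad|c(Y_0)|=|c(Y_1)|\le p.\tag{3.10}$$

In this step the constants implied by $O(\cdot)$ depend only on $d$, and not on $S$, $Y$ or $c$.

For a pair of type (I) we have $|f\cdot c|\ge\theta(|\gamma_\alpha|-r_\alpha p)$ and $|g\cdot c|=\theta|\gamma_\beta|$. Hence any two distinct nodes on the same side satisfy

$$\min\{|\gamma_\alpha|,|\gamma_\beta|\}\le\delta/\theta+O(p).\tag{3.11}$$

On side $s$, choose a node maximizing $|\gamma_\alpha|$, and denote its coefficient and level by $\gamma_s$ and $j_s$. If that side has no node, put $\gamma_s=0$ and $j_s=1$. Define

$$G=\max\{|\gamma_0|,|\gamma_1|\},\qquad E=p+\sum_{s=0}^1\|w_s-\gamma_s(1,j_s)\|.$$

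By (3.11), every node other than the chosen ones has $|\gamma_\alpha|\le\delta/\theta+O(p)$. Using (3.8), (3.9) and $\|(1,j_\alpha)+\zeta_\alpha\|\le3d$, we get

$$E\le\frac{8d}{R}G+\frac{3dN}{\theta}\delta+O(p).$$

By the choice of constants in (3.1), this implies

$$2dE\le\tfrac14G+\tfrac14\delta+O(p).\tag{3.12}$$

Also, since $\|w_0-w_1\|\le p$,

$$\|\gamma_0(1,j_0)-\gamma_1(1,j_1)\|\le E.\tag{3.13}$$

There are three cases.

- If some side has no node, then (3.13) gives $G\le E$.
- If both sides have nodes and $j_0\ne j_1$, take the inner product of the vector in (3.13) with $(j_1,-1)$ and with $(j_0,-1)$. This gives $G\le2dE$.
- If both sides have nodes and $j_0=j_1$, the corresponding pair of type (II) gives $\min\{|\gamma_0|,|\gamma_1|\}\le\sqrt\ell\,\delta$. Then (3.13) gives $G\le\sqrt\ell\,\delta+E$.

In every case $G\le\sqrt\ell\,\delta+2dE$. From (3.12) we conclude that

$$G\le\tfrac53\sqrt\ell\,\delta+O(p),\qquad E\le\tfrac13\sqrt\ell\,\delta+O(p).\tag{3.14}$$

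The fourth coordinate of $a(c)$ is the first coordinate of $w_0+w_1$, so its absolute value is at most $2G+E$. The first three coordinates of $Ax_z$ have the form $S^{-1}\varphi(z)$ with $\varphi$ independent of $S$. Since $|\gamma_\alpha|\le G$ for every node, (3.8) bounds their contribution to $\|a(c)\|$ by $S^{-1}O(p+G)$. Thus there is $M\ge1$, depending only on $d$, such that

$$\|a(c)\|\le\Big(\frac{11}{3}+\frac MS\Big)\sqrt\ell\,\delta+Mp.$$

Choose $S=3M$. By (3.10),

$$\|a(c)\|\le\|x(c)\|+4\sqrt{\ell D(c)}.$$

So (2.6) holds with $L=16\ell$, and Lemma 2.4 gives a monotone $112\ell$-Lipschitz extension. ∎

The next theorem shows that, in a fixed dimension, the loss can become large only as the number of points grows.

**Theorem 3.2.** *Let $X\subset\mathbb R^n$ have $N$ points, and let $A:X\to\mathbb R^n$ be monotone. Then*

$$\Lambda(A,X)\le28(n+2)^2N(N+n)^n\,\Lambda_{n+2}(A,X).\tag{3.15}$$

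*Proof.* We may assume that $\Lambda_{n+2}(A,X)$ is finite. After dividing $A$ by any larger number, every restriction to at most $n+2$ points has a monotone $1$-Lipschitz extension.

The subspace $V=\{(c,x(c)):c\text{ balanced}\}$ of $\mathbb R^{N+n}$ has codimension $n+1$. If $(c,x(c))$ is elementary, then $c$ has at most $n+2$ nonzero entries. Write $c=t(\mu-\nu)$, where $t>0$ and $\mu,\nu\in\Sigma$ have disjoint supports. Applying Lemma 2.3 to $\mu$ and $\nu$, with one extension from the support of $c$, gives

$$\|a(c)\|\le\|x(c)\|+2(n+2)\kappa(c),\qquad\kappa(c)=\max_{i<j}\sqrt{m_{ij}|c_ic_j|}.\tag{3.16}$$

Put $M=(N+n)^n$. For each elementary vector with $\kappa(c)>0$, taken up to scalar multiples, choose a maximizing pair $i,j$ and include in $\mathcal F$ the pair

$$f=\sqrt{\frac{m_{ij}|c_j|}{M|c_i|}}\;\delta_i,\qquad g=\sqrt{\frac{m_{ij}|c_i|}{M|c_j|}}\;\delta_j.$$

At most $M$ elementary supports contain two given indices, so (2.4) holds. Note that $|f\cdot c|=|g\cdot c|=\kappa(c)/\sqrt M$.

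Now let $c$ be any balanced vector, and write $(c,x(c))=\sum_l(c^l,x(c^l))$ as in Lemma 2.2. There are at most $N$ terms, and no cancellation occurs in any coordinate. Therefore

$$\sum_l\|x(c^l)\|\le\sqrt n\,\|x(c)\|,\qquad\sum_l\kappa(c^l)^2\le MD(c).$$

Summing (3.16) over $l$ gives (2.6) with $L=4(n+2)^2NM$. Lemma 2.4 now yields (3.15). ∎

Together, the two theorems give the following bounds.

**Corollary 3.3.** *Let $n\ge4$, $k\ge2$ and $N\ge4$. Let $\gamma_{n,k}(N)$ be the supremum of $\Lambda(A,X)$ over all $X\subset\mathbb R^n$ and $A:X\to\mathbb R^n$ with $|X|\le N$ and $\Lambda_k(A,X)\le1$. Then*

$$\gamma_{n,k}(N)\ge\frac{\log_2N-2}{14336\,\log_2k}.\tag{3.17}$$

*In particular, the finiteness principle (1.5) fails for every $n\ge4$. If $k\ge n+2$, then also $\gamma_{n,k}(N)\le28(n+2)^2N(N+n)^n$.*

*Proof.* For (3.17), take $d=\lfloor\log_2N\rfloor-1$ in Theorem 3.1 and divide $A$ by $112\log_2k$. The upper bound is Theorem 3.2. ∎

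*Remark 3.4.* Suppose that a system of conditions, each involving at most $k$ points, is satisfied by all monotone $1$-Lipschitz mappings of $\mathbb R^4$. By Corollary 3.3, for every $K$ the system admits finite data that have no monotone $K$-Lipschitz extension. The conditions may be of any form and may use the fact that the dimension is four.

The finite examples can be assembled into a single compact one.

**Corollary 3.5.** *Let $\dim H\ge4$. There are a continuous monotone mapping $A:H\to H$ and a countable compact set $X\subset H$ such that*

$$\Lambda_k(A,X)\le180\log_2k,\quad\forall k\ge2,\tag{3.18}$$

*but no Lipschitz monotone mapping from $\operatorname{co}X$ into $H$ agrees with $A$ on $X$.*

*Proof.* It suffices to treat $H=\mathbb R^4$. Indeed, if $P$ is the orthogonal projection of $H$ onto $\mathbb R^4$, then $B\mapsto BP$ and $B\mapsto PB$ transfer monotone mappings in the two directions without increasing Lipschitz constants. Put

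$$z_d=2^{-d}e_1,\qquad\rho_d=2^{-d-2},\qquad K_d=112(d+1),\qquad\varepsilon_d=\tfrac12\rho_d\exp(-2K_d-2).$$

The balls with centers $z_d$ and radii $\rho_d$ are disjoint.

Let $(X_d,A_d)$ be the example (3.3). It satisfies $0\in X_d$ and $A_d0=0$. Multiplying points and values by the same positive number preserves (a) and (b), so we may assume that $X_d$ lies in the closed ball of radius $\varepsilon_d$ about $0$. Let $\Pi_d$ be the metric projection onto that ball.

Let $\chi_d(x)=1$ for $\|x\|\le2\varepsilon_d$, let $\chi_d(x)=0$ for $\|x\|\ge\rho_d$, and in between let

$$\chi_d(x)=\frac{\ln(\rho_d/\|x\|)}{2K_d+2}.$$

For a monotone $K$-Lipschitz mapping $B$ with $B0=0$ and $K\le K_d$, define $F_{d,B}=\chi_d\,(B-\Pi_d)$. Almost everywhere, the derivative of $I+F_{d,B}$ is

$$(I-\chi_d\Pi_d')+\chi_dB'+(B-\Pi_d)\otimes\nabla\chi_d.\tag{3.19}$$

For $\|x\|<2\varepsilon_d$, the last term vanishes and $0\le\Pi_d'\le I$. For $\|x\|>2\varepsilon_d$, the last term has norm at most $1/2$ and $0\le\Pi_d'\le I/2$. So (3.19) has a nonnegative quadratic form and norm at most $K+3/2$.

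It follows that every finite sum $I+\sum_dF_{d,B_d}(\cdot-z_d)$ is monotone, with Lipschitz constant at most $3/2+\max_d\operatorname{Lip}B_d$. At a point $z_d+x$ with $x\in X_d$ and $d$ occurring in the sum, its value is $z_d+B_dx$.

By (a), choose monotone $K_d$-Lipschitz extensions $B_d$ of $A_d$, and set

$$A=I+\sum_{d\ge1}F_{d,B_d}(\cdot-z_d),\qquad X=\{0,\pm e_1,\dots,\pm e_4\}\cup\bigcup_{d\ge1}(z_d+X_d).$$

Since $\|F_{d,B_d}(x)\|\le(K_d+1)\rho_d$, the series converges uniformly. Hence $A$ is continuous and monotone. The set $X$ is countable and compact.

Let $Y\subset X$ with $|Y|\le k$. Keep only those $d$ for which $Y$ meets $z_d+X_d$. For each of them, replace $B_d$ by the extension that (a) provides from $((Y-z_d)\cap X_d)\cup\{0\}$. The resulting finite sum agrees with $A$ on $Y$, and its Lipschitz constant is at most

$$3/2+112\log_2(k+1)\le180\log_2k.$$

This proves (3.18).

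Finally, suppose that $B$ is monotone and $K$-Lipschitz on $\operatorname{co}X$ and agrees with $A$ on $X$. The set $\operatorname{co}X$ is a neighborhood of $0$. So for all large $d$, the mapping $x\mapsto B(z_d+x)-z_d$ extends $A_d$ to the ball of radius $3\varepsilon_d$. By (b), $K\ge d/128$ for all large $d$, which is impossible. ∎

We conclude with pseudocontractions. If every two-point restriction of a mapping is nonexpansive, Kirszbraun's theorem extends it to a nonexpansive, and hence pseudocontractive, mapping of $H$. In dimension at least four, no Lipschitz extension is guaranteed once the constant $1$ is replaced by $1+\varepsilon$, however many points are tested.

**Corollary 3.6.** *Let $\dim H\ge4$, $k\ge2$ and $\varepsilon>0$. There are a compact set $X\subset H$ and a continuous pseudocontraction $T:H\to H$ such that, on any $k$ points of $X$, $T$ agrees with a $(1+\varepsilon)$-Lipschitz pseudocontraction of $H$, but no Lipschitz pseudocontraction from $\operatorname{co}X$ into $H$ agrees with $T$ on $X$.*

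*Proof.* Take $A$ and $X$ from Corollary 3.5, and put $\lambda=\varepsilon/(181\log_2k)$ and $T=I-\lambda A$. The correspondence $B\mapsto I-\lambda B$ is a bijection between Lipschitz monotone mappings and Lipschitz pseudocontractions on any given set, and $\operatorname{Lip}(I-\lambda B)\le1+\lambda\operatorname{Lip}B$. Both assertions follow. ∎
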